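\documentclass{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cb}{\mathbb{C}_{\mathrm{Biso}}}
\newcommand{\Cs}{\mathbb{C}_{\mathrm{SST}}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\ALGO}{\texttt{LiftSort}}
\title{The computational price of many level sets in non-parametric tournament and crowdsourcing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a matrix that is bi-isotonic up to unknown permutations of its rows and columns and takes at most $K$ distinct values. This includes strongly stochastically transitive (SST) tournaments. For an $n\times n$ matrix with one observation per entry on average, the minimax squared Frobenius risk is of order $n$ up to logarithms, for every $K\ge2$. Estimating the level sets separately gives the risk $Kn$ in polynomial time, and it has been conjectured that they cannot be pooled both optimally and efficiently. We identify the price of pooling as $\sqrt K$. We construct a polynomial-time estimator with risk $\sqrt K\,n$ up to logarithms. Conversely, for every small $\varepsilon>0$, we prove that all polynomial estimators of degree at most $K^{\varepsilon/200}$ have risk at least $K^{1/2-\varepsilon}n$, when $K$ is large and at most a small power of $n$. In the low-degree framework, this establishes the conjectured statistical-computational gap together with its exact exponent in the number of levels.
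\end{abstract}

\section{Introduction}

Tournament and crowdsourcing data are described by a matrix $M$ of success probabilities. The entry $M_{ij}$ is the chance that player $i$ defeats player $j$, or that expert $i$ solves question $j$. Non-parametric ranking models assume only that $M$ becomes monotone in both directions once its rows and columns are suitably ordered. This is the bi-isotonic model, known for tournaments as strong stochastic transitivity (SST)~\cite{SBGW}.

For an $n\times n$ matrix with about one observation per entry, least squares over all orderings has squared Frobenius risk $n$ up to logarithms, which is optimal~\cite{SBGW,MPW}. A sequence of polynomial-time procedures brought the risk down from $n^{3/2}$~\cite{SBGW} to $n^{5/4}$~\cite{MPW} and then to $n^{7/6}$~\cite{LM,PCV}. A statistical-computational gap has been conjectured~\cite{MPW,LM}.

\subsection{Pooling the level sets of $M$}

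Graf, Carpentier and Verzelen~\cite{GCV} showed that any single level set of $M$ can be estimated optimally in polynomial time. For a matrix with $K$ distinct values, they deduced the risk $Kn$ up to logarithms, so that a gap requires many values. They traced the remaining difficulty to the need to combine information from different level sets, and conjectured that this cannot be done optimally in polynomial time~\cite[Sections 6.3--6.4]{GCV}. Their work makes $K$ the natural measure of computational difficulty and leaves two questions.
\begin{enumerate}
\item[(a)] Can an efficient procedure gain a power of $K$ by treating the level sets jointly?
\item[(b)] What is the smallest $a\in[0,1]$ for which the risk $K^an$ is efficiently attainable?
\end{enumerate}

\subsection{Our contribution}

We answer (a) positively and show that, in the low-degree framework, the answer to (b) is $a=1/2$.

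Our estimator has risk $\sqrt K\,n$ up to logarithms. Apart from these logarithms, it improves on both $Kn$ and $n^{7/6}$ for all $1\ll K\ll n^{1/3}$. It alternates a sorting step with a semidefinite program, which exploits the fact that all level sets share the same two orderings.

Our lower bound shows that low-degree polynomials cannot reach $K^{1/2-\varepsilon}n$. The main obstacle is monotonicity. The usual way to hide a planted signal is to give it random signs, but a monotone signal always leaves a trace in row and column sums. We erase this trace with a faint monotone background that uses only a bounded number of extra values per level. The background cancels the signal's contribution to every statistic indexed by a small tree.

\subsection{Organization and notation}

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:algo} describes the estimator and Section~\ref{sec:prior} the hard instances. Section~\ref{sec:disc} discusses related work and limitations. The proofs are in the appendix.

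We write $[n]=\{1,\dots,n\}$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The notation $x\lesssim y$ hides a universal constant.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem formulation}

A matrix is bi-isotonic if it is non-increasing along every row and every column. For permutations $\pi$ of $[n]$ and $\eta$ of $[d]$, let $\Cb(\pi,\eta)$ be the set of $M\in[0,1]^{n\times d}$ for which $M_{\pi^{-1},\eta^{-1}}=(M_{\pi^{-1}(i)\eta^{-1}(j)})_{ij}$ is bi-isotonic. Let $\Cb^K$ consist of the matrices that belong to some $\Cb(\pi,\eta)$ and have at most $K$ distinct entries. These values are unknown and need not be separated. For $n=d$, the subclass $\Cs^K$ is defined by also requiring $M_{ij}+M_{ji}=1$ and $\eta=n+1-\pi$.

We use Poissonized sampling with effort $\lambda\in(0,1]$, as in~\cite{MPW,GCV}. Each entry $(i,j)$ receives a $\mathrm{Poi}(\lambda)$ number of Bernoulli trials with parameter $M_{ij}$. The data are therefore the independent counts of successes and failures
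\begin{equation}\label{eq:obs}
N^1_{ij}\sim\mathrm{Poi}(\lambda M_{ij}),\qquad N^0_{ij}\sim\mathrm{Poi}\big(\lambda(1-M_{ij})\big).
\end{equation}
We consider the reconstruction loss $\|\hat M-M\|_F^2$ and the permutation loss
\[
\mathcal L_F(\hat\pi,\hat\eta)=\|M_{\hat\pi^{-1},\hat\eta^{-1}}-M_{\pi^{-1},\eta^{-1}}\|_F^2 .
\]
Without computational constraints, the reconstruction risk $(n\vee d)/\lambda$ is attainable up to logarithms, whatever the value of $K$~\cite{MPW}.

\subsection{Low-degree estimators}

An estimator $\hat M$ has degree at most $D$ if each of its entries is a polynomial of degree at most $D$ in the counts~\eqref{eq:obs}. Polynomials of logarithmic degree match the best known efficient methods in many planted problems. Their failure is a standard form of evidence for computational hardness~\cite{SW}.

\section{Main results}\label{sec:main}

\subsection{Computational lower bound}

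\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ with the following property. Suppose that $n=d$, $\lambda=1$, $C_\varepsilon\le K\le n^{1/C_\varepsilon}$ and $D\le K^{\varepsilon/200}$. Then every estimator $\hat M$ of degree at most $D$ satisfies
\[
\sup_{M\in\Cb^K}\E_M\|\hat M-M\|_F^2\ \ge\ K^{1/2-\varepsilon}\,n .
\]
The same holds with $\Cs^K$ in place of $\Cb^K$.
\end{theorem}

Choosing $\varepsilon=1/4$ and the largest admissible $K$ gives a polynomial gap in the unrestricted models.

\begin{corollary}
There is a universal $c>0$ such that, for $n=d$ large and $\lambda=1$, every estimator of degree at most $n^c$ has worst-case risk at least $n^{1+c}$ over SST matrices, and hence over permuted bi-isotonic matrices.
\end{corollary}

\subsection{Matrix and permutation estimation}

\begin{theorem}\label{thm:upper}
There is a universal constant $c$ such that the following holds for all $n,d\ge2$, $K\ge1$, $\lambda\in(0,1]$ and $M\in\Cb^K$. Given $K$ and $\lambda$, the procedure \ALGO{} of Section~\ref{sec:algo} runs in polynomial time and returns $(\hat M,\hat\pi,\hat\eta)$ with
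\[
\E\|\hat M-M\|_F^2+\E\,\mathcal L_F(\hat\pi,\hat\eta)\ \le\ c\,\log^{17/2}(nd)\,\sqrt K\ \frac{n\vee d}{\lambda}.
\]
\end{theorem}

Suppose that $n=d$, $\lambda=1$, and that $K=n^{o(1)}$ grows faster than every power of $\log n$. Then both theorems give the rate $K^{1/2+o(1)}n$, and the lower bound covers every polylogarithmic degree. Some upper restriction on $K$ is unavoidable for $\sqrt K\,n$ to be the computational rate, since the risk $n^{7/6}$ of~\cite{LM,PCV} is smaller when $K\gg n^{1/3}$.

\section{Description of the algorithm}\label{sec:algo}

\subsection{Intuition behind \ALGO}

Suppose we hold a $K$-valued permuted bi-isotonic estimate. Cut the matrix into dyadic squares on which this estimate is constant. There are $O(Kn/w)$ squares of width $w$. On each square $I\times J$, the estimation error is bi-isotonic for the true orders. It is therefore close to a sum of a few terms $a_{IJ}u_Iv_J^\top$, with unit vectors $u_I$ and $v_J$.

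Let $W$ be the noise and take $\lambda=1$. Denoising the squares separately costs $\|W_{I\times J}\|^2\approx w$ for each of them, hence $Kn$ in total. However, $u_I$ can be chosen to depend only on the true order of $I$, so that about $K$ squares share it. The same goes for $v_J$. The noise that we actually need to control is
\[
\sum_{I,J}(u_I^\top W_{I\times J}v_J)^2=\sum_{I,J}(u_I\otimes u_I)^\top(W_{I\times J}\otimes W_{I\times J})(v_J\otimes v_J).
\]
After centering, the block matrix on the right has about $K$ independent blocks of norm $w$ in each block row and block column. Its norm is thus about $\sqrt K\,w$. There are $O(n/w)$ intervals, so the total cost falls to $\sqrt K\,n$. This squaring argument is borrowed from tensor PCA~\cite{HSS}.

\subsection{Definition of the estimator}

By transposition, assume $n\ge d$. Let $C_0\ge1$ be the universal constant of Lemma~\ref{lem:sort}, and set
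\[
\ell=\log(2n),\quad T=\lceil\log_2(nd)\rceil,\quad \lambda_1=\frac\lambda T,\quad \beta=\frac1{12C_0\ell},\quad q=\Big\lceil2+\frac{16\ell}{\beta}\Big\rceil .
\]
Let $w_0$ and $w_1$ be the smallest powers of two that are at least $\sqrt K/\lambda_1$ and $n$ respectively. If $\sqrt K/\lambda_1>n$, Theorem~\ref{thm:upper} holds for any output with entries in $[0,1]$. We may thus assume $w_0\le w_1$.

Assign each trial to one of $T$ subsamples uniformly at random. Let $Y^{(t)}$ be the matrix of success counts in subsample $t$, divided by $\lambda_1$. These matrices are independent and have mean $M$. Starting from $M^{(0)}=0$, \ALGO{} computes
\[
X^{(t)}=\texttt{Lift}(M^{(t-1)},Y^{(t)}),\qquad (M^{(t)},\pi^{(t)},\eta^{(t)})=\texttt{Sort}(X^{(t)}),\qquad t=1,\dots,T,
\]
and returns the last triple.

\subsection{The \texttt{Lift} routine}

The input consists of $\tilde M\in\Cb^K$ and an observation matrix $Y$. Order the rows and columns so that $\tilde M$ is bi-isotonic.

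\paragraph{Cells.} Start from the square $[w_1]^2$. Split a dyadic square into four whenever its width exceeds $w_0$ and $\tilde M$ is not constant on it. The nonempty intersections of the final squares with $[n]\times[d]$ are the \emph{cells}. A cell inherits the width of its square. Let $M^\circ$ equal the minimum of $\tilde M$ on each cell.

\paragraph{Bundles.} Divide the cells of width $w$ that share a row interval into as few \emph{row bundles} of at most $K$ cells as possible. Define column bundles in the same way. A cell $B$ is determined by its row bundle $r(B)$ and its column bundle $s(B)$.

\paragraph{The program.} For each cell $B$, introduce a symmetric matrix $Q_B$ indexed by the entries of $B$. For each width $w$, introduce a matrix $R_w$. Its rows are the triples $(r,i,i')$, where $r$ is a row bundle of width $w$ and $i,i'$ lie in its row interval. Its columns are the analogous triples $(s,j,j')$. We impose
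\begin{equation}\label{eq:sdp}
\begin{gathered}
0\preceq Q_B\preceq \mathrm{Id},\qquad \operatorname{tr}Q_B\le q^2,\qquad \|R_w\|_*\le 10qn/w,\\
R_w[(r(B),i,i'),(s(B),j,j')]=Q_B[(i,j),(i',j')]\quad\text{for every cell $B$ of width $w$}.
\end{gathered}
\end{equation}
The other entries of $R_w$ are free. Viewing $n\times d$ matrices as vectors, let $\mathcal Q$ be the set of operators $Q=\bigoplus_BQ_B$ for which~\eqref{eq:sdp} is feasible. The routine returns
\[
X=M^\circ+\hat Q(Y-M^\circ),\qquad\text{where}\quad \hat Q\in\arg\max_{Q\in\mathcal Q}\ \langle Y-M^\circ,Q(Y-M^\circ)\rangle .
\]
This is a semidefinite program of polynomial size.\footnote{We treat convex programs as solved exactly. An inverse polynomial accuracy changes the bounds only by an additive constant.}

\subsection{The \texttt{Sort} routine}

The input is a matrix $X$ with rows $X_1,\dots,X_n$.
\begin{enumerate}
\item Row $i$ \emph{beats} row $i'$ if $\|(X_i-X_{i'})_+\|>\|(X_{i'}-X_i)_+\|$, with ties decided arbitrarily. Let $\hat\pi$ rank the rows by increasing number of defeats. Define $\hat\eta$ from the columns in the same way.
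\item Let $\bar M$ be the Euclidean projection of $X$ onto the convex set $\Cb(\hat\pi,\hat\eta)$.
\item Solve the one-dimensional $K$-means problem for the entries of $\bar M$ by dynamic programming. Obtain $\tilde M$ by rounding each entry to its nearest center, downwards in case of a tie.
\end{enumerate}
The routine returns $(\tilde M,\hat\pi,\hat\eta)$. Rounding is monotone, so $\tilde M\in\Cb^K$.

\section{Construction of the hard instances}\label{sec:prior}

\subsection{Intuition}

Divide the rows into $G\asymp K$ known groups of size $w=\lfloor n/G\rfloor$, and do the same for the columns. A pair $b=(I,J)$ of a row group and a column group is a \emph{block}. A staircase with steps of order $h\asymp1/G$ leaves room for an arbitrary monotone pattern of height $h$ in each block.

In every group we star a small fraction $\rho$ of the members. We switch on each block with probability $G^{-1/2}$, and in a block that is on we raise the entries between starred rows and starred columns by $h$. We take $h^2\rho^2w$ slightly below one, which puts each raised submatrix below the spectral threshold of its block. The total energy is then nearly $\sqrt G\,n$.

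As it stands, this instance is easy. Since $h$ is small, $\rho w$ is much larger than $\sqrt w$. The total of a block, or the variance of its row sums, then reveals its switch, and pooling the blocks that are on reveals the stars. These statistics are sums of monomials indexed by small trees, and such monomials turn out to be the only low-degree leak. We close it by giving the unstarred members types that interact very weakly, and by tilting the distribution of these types according to the switches.

\subsection{A monotone background}

Fix an integer $k$. Consider rooted trees with at most $k$ edges whose vertices are labeled by groups, so that every edge joins a row group to a column group. Labels may repeat. Let $\mathcal T$ be the set of their isomorphism classes, including single vertices, and let $\mathcal T_g$ contain those with root label $g$. For $\tau\in\mathcal T$, let $e(\tau)$ be its number of edges and $\bar\tau$ the set of blocks used by these edges.

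Let $\Omega$ be a finite set, and suppose that each block has a kernel $A_b:\Omega^2\to[0,1]$. The rooted density of $\tau$ is
\[
t(\tau,\omega)=\E\Big[\prod_{(i,j)\in\tau}A_{b(i,j)}(\omega_i,\omega_j)\ \Big|\ \omega_{\mathrm{root}}=\omega\Big].
\]
Here the vertex types are independent and uniform on $\Omega$, and $b(i,j)$ is the block of the edge $(i,j)$, written with its row endpoint first.

\begin{lemma}\label{lem:mask}
For every $k\ge1$ there are a finite set $\mathcal V\subset[0,1]$ and a constant $C_1>0$, depending only on $k$, with the following property. For every $G\ge2$ there exist a finite set $\Omega$ with a row order and a column order, kernels $A_b:\Omega^2\to\mathcal V$ that are non-decreasing for these two linear orders, and functions $\phi_\tau:\Omega\to\mathbb R$, such that
\[
\frac1{|\Omega|}\sum_{\omega}\phi_\tau(\omega)\,t(\sigma,\omega)=\mathbf 1\{\sigma=\tau\}\quad\text{for all $g$ and all }\sigma,\tau\in\mathcal T_g,
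\qquad G^k\sum_{\tau\in\mathcal T}\|\phi_\tau\|_\infty\le G^{C_1}.
\]
\end{lemma}

Thus all small tree densities can be adjusted independently at polynomial cost. It is essential for the exponent $1/2$ that $\mathcal V$ does not grow with $G$.

\subsection{The prior}

Apply Lemma~\ref{lem:mask} with $k=\lceil16/\varepsilon\rceil$ and $G=\lfloor K/(5|\mathcal V|+10)\rfloor$. Set
\[
h=\frac1{20G},\quad s=G^{-1/2},\quad \xi=G^{-\varepsilon/8},\quad \rho=\frac{\xi^2}{h\sqrt w},\quad \Lambda=G^{(k+1)(C_1+4)},\quad \theta=\frac{h\rho}{\Lambda},\quad \delta=\rho\,G^{C_1}\Lambda^k .
\]
We have $\sqrt w\rho\le20G$. So, if $C_\varepsilon$ is large enough, the hypotheses of Theorem~\ref{thm:lower} give
\begin{equation}\label{eq:small}
G\ge20,\qquad \sqrt w\,\delta^2\le1,\qquad\text{and in particular}\quad\rho\le\delta\le1 .
\end{equation}

Draw independent switches $z_b\sim\mathrm{Ber}(s)$, and write $z^S=\prod_{b\in S}z_b$. For each group $g$ define
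\begin{equation}\label{eq:nu}
\nu_g=-\rho\sum_{\tau\in\mathcal T_g}\frac{(-\Lambda)^{e(\tau)}}{e(\tau)+1}\,z^{\bar\tau}\,\phi_\tau .
\end{equation}
Then $\|\nu_g\|_\infty\le\delta\le1$. Lemma~\ref{lem:mask}, with $\sigma$ a single vertex, shows that $\nu_g$ has average $-\rho$. Given $z$, we may therefore let each member of group $g$ independently receive the type $\star$ with probability $\rho$, and the type $\omega\in\Omega$ with probability $(1+\nu_g(\omega))/|\Omega|$. For $(i,j)$ in the block $b=(I,J)\in[G]^2$, put
\begin{equation}\label{eq:prior}
M_{ij}=\frac34-2h(I+J)+U_{ij},\qquad
U_{ij}=\begin{cases}hz_b&\text{if }\omega_i=\omega_j=\star,\\ -\theta A_b(\omega_i,\omega_j)&\text{if }\omega_i,\omega_j\in\Omega,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Leftover rows and columns are filled with $1/2$.

Order the rows first by group and then by type, with $\star$ first and the leftover rows last. Do the same for the columns. Then $U$ is bi-isotonic in each block and $|U_{ij}|\le h$. Hence $M$ is bi-isotonic, with entries in $[1/2,3/4]$. It takes at most $2G(|\mathcal V|+2)+1\le K/2$ values.

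\section{Extensions and discussion}\label{sec:disc}

\subsection{Connection to other computational lower bounds}

Low-degree barriers are known for graphon estimation~\cite{LG}, for seriation and feature matching~\cite{EGV}, and for planted ranked subgraphs~\cite{KSWY}. In monotone ranking models, the planted clique reduction of~\cite{SBW} and the low-degree bounds of~\cite{CV} concern \emph{adaptation} to particularly simple matrices. They do not separate the efficient worst-case risk from the minimax risk of the SST model. By~\cite{GCV}, no instance with a bounded number of values can do so beyond logarithms. In our instances, each step of the staircase carries planted energy below $n$. The difficulty comes entirely from not knowing which blocks should be pooled.

\subsection{Origin of the tools}

The upper bound combines the squaring argument of~\cite{HSS} with Birg\'e's histograms for monotone functions~\cite{Birge}. Sorting by the number of defeats was analyzed in~\cite{AFHN} for comparisons with a uniform imprecision. Lemma~\ref{lem:sort} handles vectors whose errors are controlled only in mean square. The lower bound uses the cumulant method of Schramm and Wein~\cite{SW}, with conditioning on latent variables as in~\cite{EGV2}. Hiding a direction by matching moments is familiar from~\cite{DKS}. Here the moments are tree densities and must be matched under a monotonicity constraint, for which we use Lov\'asz's argument on homomorphism counts~\cite{Lovasz}.

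\subsection{Limitations}

Theorem~\ref{thm:lower} is an unconditional statement about polynomials. It is evidence of hardness for general polynomial-time algorithms, and we do not give a reduction from a standard hardness assumption. It is proved for square matrices and $\lambda=1$, so better rates may be possible for very unbalanced or very sparsely observed matrices. Finally, $C_\varepsilon$ grows as $\varepsilon\to0$. We thus obtain the exact exponent in $K$, but not the exact exponent in $n$ for the unrestricted SST class.

\appendix

\section{Analysis of \ALGO{} (Proof of Theorem~\ref{thm:upper})}

We show that \texttt{Sort} multiplies the squared error by $O(\ell)$, while \texttt{Lift} multiplies it by $O(\beta)$, up to an additive term of the desired order.

\subsection{Analysis of the sorting step}

\begin{lemma}\label{lem:sort}
There is a universal $C_0\ge1$ such that, for all $M\in\Cb^K$ and $X\in\mathbb R^{n\times d}$, the output of $\texttt{Sort}(X)$ satisfies
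\[
\|\tilde M-M\|_F^2+\mathcal L_F(\hat\pi,\hat\eta)\le C_0\big(1+\ell\,\|X-M\|_F^2\big).
\]
\end{lemma}

\begin{proof}
Relabel so that $M$ is bi-isotonic. Put $\Delta(i,i')=\|M_i-M_{i'}\|$, $r_i=4\|X_i-M_i\|$ and $V=\sum_ir_i^2$. Since the rows are coordinatewise ordered,
\begin{equation}\label{eq:super}
\Delta(i,i'')^2\ge\Delta(i,i')^2+\Delta(i',i'')^2\qquad(i\le i'\le i'').
\end{equation}
For $i<i'$, we have $\|(X_{i'}-X_i)_+\|\le(r_i+r_{i'})/4$ and $\|(X_i-X_{i'})_+\|\ge\Delta(i,i')-(r_i+r_{i'})/4$. Therefore
\begin{equation}\label{eq:upset}
i<i'\text{ and $i'$ beats }i\quad\Longrightarrow\quad\Delta(i,i')\le r_i\vee r_{i'} .
\end{equation}
Let $s_i\in[n]$ be one plus the number of defeats of row $i$. We claim that, for every $u>0$,
\begin{equation}\label{eq:weak}
\#\{i:\ s_i>i,\ \Delta(i,s_i)>2u\}\le7V/u^2 .
\end{equation}

Cut $[n]$ greedily from the left into maximal intervals of $\Delta$-diameter at most $u$. The first elements of consecutive intervals are more than $u$ apart. Fix an interval $I$ with last element $a$, and let $b\ge a$ be the last index with $\Delta(a,b)\le u$. Define
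\[
S_I=\{i\in I:\ r_i\le u,\ s_i>b\},\qquad T_I=\{i'>b:\ r_{i'}\ge\Delta(a,i')\}.
\]
Since $\Delta(i,b)\le2u$ for $i\in I$, a row of $I$ counted in~\eqref{eq:weak} either has $r_i>u$ or belongs to $S_I$.

Each $i\in S_I$ has at least $b$ defeats. By~\eqref{eq:upset}, every $i'>b$ that beats it lies in $T_I$. If $S_I$ is nonempty, one of its rows beats at least $(|S_I|-1)/2$ other rows of $S_I$. For this row we get $b\le b-1-(|S_I|-1)/2+|T_I|$. Hence $|S_I|\le2|T_I|$.

If a row $i'$ belongs to $N\ge1$ of the sets $T_I$, then $r_{i'}>u$, and~\eqref{eq:super} gives $r_{i'}^2\ge(N-2)u^2$. So $N\le3r_{i'}^2/u^2$, and $\sum_I|S_I|\le6V/u^2$. At most $V/u^2$ rows have $r_i>u$, which proves~\eqref{eq:weak}.

The case $s_i<i$ is symmetric, so $\#\{i:\Delta(i,s_i)^2>t\}\le56V/t$. Integrating over $t\in[1/n,d]$ yields
\[
\sum_i\Delta(i,s_i)^2\le1+56V\log(nd).
\]
For each column $j$, the sequence $(M_{\hat\pi(i)j})_i$ is a rearrangement of $(M_{ij})_i$ that is ordered like $(M_{s_ij})_i$. The rearrangement inequality gives $\sum_i\Delta(s_i,\hat\pi(i))^2\le\sum_i\Delta(s_i,i)^2$. Consequently $\sum_i\Delta(i,\hat\pi(i))^2\lesssim1+\ell\|X-M\|_F^2$. The same argument applies to the columns. By the triangle inequality, the matrix $M'=(M_{\hat\pi(i)\hat\eta(j)})_{ij}\in\Cb(\hat\pi,\hat\eta)$ satisfies
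\[
\mathcal L_F(\hat\pi,\hat\eta)=\|M'-M\|_F^2\lesssim1+\ell\|X-M\|_F^2 .
\]
Projection is a contraction, so $\|\bar M-M'\|_F\le\|X-M'\|_F$. Since $M$ has at most $K$ values, optimality of the $K$-means solution gives $\|\tilde M-\bar M\|_F\le\|M-\bar M\|_F$. The lemma follows from the triangle inequality.
\end{proof}

\subsection{Analysis of the lifting step}

Throughout this subsection, the input $\tilde M\in\Cb^K$ is fixed and $Y$ is an independent subsample.

\begin{lemma}\label{lem:cells}
For each width $w$, there are at most $8Kn/w$ cells, $10n/w$ row bundles and $10n/w$ column bundles. Moreover, $\|M^\circ-\tilde M\|_F^2\le4nw_0$.
\end{lemma}

\begin{proof}
The dyadic squares of width $w$ form at most $2w_1/w\le4n/w$ diagonals. Along a diagonal, the minimum of $\tilde M$ on one square is at least its maximum on the next. Each diagonal thus has fewer than $K$ non-constant squares, and their oscillations sum to at most one.

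The second fact gives $\|M^\circ-\tilde M\|_F^2\le w_0^2\cdot4n/w_0$. A cell of width $w<w_1$ has a non-constant parent, so there are at most $4K\cdot4n/(2w)$ such cells. The case $w=w_1$ is immediate. Finally, there are at most $2n/w$ intervals on either side, and each has at most one incomplete bundle. This gives at most $8n/w+2n/w$ bundles.
\end{proof}

\begin{lemma}\label{lem:birge}
Let $f=M-M^\circ$. There is an orthogonal projector $Q^*\in\mathcal Q$ with $\|f-Q^*f\|_F^2\le\beta\|f\|_F^2$.
\end{lemma}

\begin{proof}
For $a\le n$, partition $[a]$ according to the value of $\lfloor\log i/\log(1+\beta/4)\rfloor$. Let $g\ge0$ be bi-isotonic on $[a]\times[a']$, and let $\underline g$ be its minimum on each product of two parts. Extend both to $(0,\infty)^2$ by rounding the coordinates up, with value zero outside their domain.

Put $\gamma=1+\beta/2$. If $x\in(i-1,i]$ and $i'$ lies in the same part as $i$, then $i'\le\lceil\gamma x\rceil$. Indeed, $i'=1$ if $i=1$, and otherwise $i'-1<(1+\beta/4)i-1\le\gamma(i-1)$. Hence $\underline g(x,y)\ge g(\gamma x,\gamma y)$. Integrating the squares and using $0\le\underline g\le g$, we obtain
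\[
\|g-\underline g\|_F^2\le\|g\|_F^2-\|\underline g\|_F^2\le(1-\gamma^{-2})\|g\|_F^2\le\beta\|g\|_F^2 .
\]
For a bi-isotonic matrix of arbitrary sign, apply this to the positive part, and use the mirrored partitions for the negative part. The two errors have disjoint supports. So the same bound holds for the common refinement of the partition and its mirror image, which has at most $q$ intervals.

For each dyadic row interval $I$, list its elements in the \emph{true} order and form this refined partition. Let $P_I$ be the projector onto the vectors that are constant on its parts. Define $P_J$ for column intervals in the same way, and set $Q^*_{I\times J}=P_I\otimes P_J$. On each cell, $f$ is bi-isotonic for the true orders, because $M^\circ$ is constant there. This gives the approximation bound.

It remains to check~\eqref{eq:sdp}. Clearly $\operatorname{tr}Q_B^*\le q^2$. For all bundles $r,s$ of width $w$, with intervals $I(r)$ and $J(s)$, take
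\[
R_w[(r,i,i'),(s,j,j')]=P_{I(r)}[i,i']\,P_{J(s)}[j,j'].
\]
This matrix is an outer product of two vectors. By Lemma~\ref{lem:cells}, each has squared norm at most $10qn/w$. Hence $\|R_w\|_*\le10qn/w$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $W=Y-M$ and $\zeta^2=\sup_{Q\in\mathcal Q}\langle W,QW\rangle$. Then $\E\zeta^2\lesssim\ell^{11/2}\sqrt K\,n/\lambda_1$.
\end{lemma}

\begin{proof}
We use two inequalities for a sum $Z$ of independent centered $d_1\times d_2$ matrices $Z_a$, with $v=\|\sum_a\E Z_aZ_a^\top\|\vee\|\sum_a\E Z_a^\top Z_a\|$; see~\cite[Theorems 4.1.1 and 6.1.1]{Tropp}.
\begin{enumerate}
\item[(i)] If the $Z_a$ are fixed matrices multiplied by uniform random signs, then $\E\|Z\|\le\sqrt{2v\log(d_1+d_2)}$.
\item[(ii)] If $\|Z_a\|\le1$, then $\mathbb P(\|Z\|> t)\le(d_1+d_2)\exp\big(-t^2/(2v+2t/3)\big)$.
\end{enumerate}
Let $W_B$ be the restriction of $W$ to a cell of width $w$. Poisson variables are limits of sums of Bernoulli variables, so (ii) applies to $\lambda_1W_B$ with $v\le\lambda_1w$. Since $\lambda_1w\ge1$, we get
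\[
\mathbb P\big(\|W_B\|>t\sqrt{w/\lambda_1}\big)\le2w\,e^{-t^2/(2+t)} .
\]
A union bound over the cells of width $w$ gives $\E\max_B\|W_B\|^2\lesssim\ell^2w/\lambda_1$.

Let $\Xi_w$ have the shape of $R_w$. Its block in position $(r(B),s(B))$ is $W_B\otimes W_B-\E[W_B\otimes W_B]$, and its other blocks are zero. The blocks are independent, and each block row and block column contains at most $K$ nonzero ones. Symmetrization, followed by (i) conditionally on $W$, gives
\[
\E\|\Xi_w\|\lesssim\sqrt{K\ell}\ \E\max_B\|W_B\|^2\lesssim\ell^{5/2}\sqrt K\,w/\lambda_1 .
\]
The entries of $W$ are independent and centered, with variance at most $1/\lambda_1$. There are at most $16Kn/w_0$ cells in total. Hence, for every $Q\in\mathcal Q$,
\[
\langle W,QW\rangle\le\frac{\operatorname{tr}Q}{\lambda_1}+\sum_w\langle\Xi_w,R_w\rangle\le\frac{16q^2Kn}{\lambda_1w_0}+\sum_w\frac{10qn}{w}\|\Xi_w\| .
\]
The lemma follows because $w_0\ge\sqrt K$, $q\lesssim\ell^2$, and there are $O(\ell)$ widths.
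\end{proof}

\subsection{Conclusion}

We have $Y-M^\circ=f+W$. Optimality of $\hat Q$ and two triangle inequalities give $\|\hat Q^{1/2}f\|_F\ge\|Q^*f\|_F-2\zeta$. Since $0\preceq\hat Q\preceq\mathrm{Id}$, Lemma~\ref{lem:birge} yields
\[
\|f-\hat Qf\|_F^2\le\|f\|_F^2-\|\hat Q^{1/2}f\|_F^2\le\beta\|f\|_F^2+4\zeta\|f\|_F .
\]
Also $\|\hat QW\|_F\le\zeta$ and $X-M=\hat QW-(f-\hat Qf)$. With Lemma~\ref{lem:cells}, we obtain
\[
\|X-M\|_F^2\le3\beta\|f\|_F^2+18\zeta^2/\beta\le6\beta\|\tilde M-M\|_F^2+24\beta nw_0+18\zeta^2/\beta .
\]
Apply this bound and Lemma~\ref{lem:noise} in round $t$, conditionally on the earlier rounds. Lemma~\ref{lem:sort} and the choice of $\beta$ then give
\[
\E\|M^{(t)}-M\|_F^2+\E\mathcal L_F(\pi^{(t)},\eta^{(t)})\le\tfrac12\E\|M^{(t-1)}-M\|_F^2+C\ell^{15/2}\sqrt K\,n/\lambda_1
\]
for a universal $C$. The initial error is at most $nd\le2^T$, and $1/\lambda_1\lesssim\ell/\lambda$. Iterating proves Theorem~\ref{thm:upper}. \qed

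\section{Construction of the background (Proof of Lemma~\ref{lem:mask})}

\paragraph{A local pattern for each tree.} Fix $\tau\in\mathcal T_g$. Let $\mathcal F$ be the set of $\sigma\in\mathcal T_g$ with $\bar\sigma\subseteq\bar\tau$. The total number of vertices of the trees in $\mathcal F$ is at most some $m$ depending only on $k$. Consider matrices $L_b^\tau\in\mathbb R^{m\times m}$ for $b\in\bar\tau$, and set $L_b^\tau=0$ for the other blocks. Write $t^\tau(\sigma,x)$, $x\in[m]$, for the rooted densities of these kernels. They vanish for $\sigma\in\mathcal T_g\setminus\mathcal F$.

Identify the vertices of the disjoint union of the trees in $\mathcal F$ with distinct elements of $[m]$, and let $x_{\sigma'}$ be the root of $\sigma'$. The determinant
\[
\det\big[t^\tau(\sigma,x_{\sigma'})\big]_{\sigma,\sigma'\in\mathcal F}
\]
is a polynomial in the entries of the $L_b^\tau$. We claim that it is not identically zero. Let $L^\tau_b$ be the indicator of the edges of this forest that use the block $b$. Then $t^\tau(\sigma,x_{\sigma'})=m^{-e(\sigma)}\hom(\sigma,\sigma')$, where homomorphisms preserve roots and labels. The image of such a homomorphism is again a tree in $\mathcal F$, so
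\[
\hom(\sigma,\sigma')=\sum_{\sigma''\in\mathcal F}\frac{\mathrm{sur}(\sigma,\sigma'')\,\mathrm{inj}(\sigma'',\sigma')}{\mathrm{aut}(\sigma'')},
\]
where the three functions count surjective homomorphisms, injective homomorphisms and automorphisms. When the trees are ordered by size, the matrices $\mathrm{sur}$ and $\mathrm{inj}$ are triangular with positive diagonals. This proves the claim.

Matrices with entries in $(0,1)$ that strictly increase in both indices form a nonempty open set. We can therefore choose the $L_b^\tau$, $b\in\bar\tau$, in this set with a nonzero determinant. There is then a function $\varphi_\tau:[m]\to\mathbb R$ such that
\begin{equation}\label{eq:local}
\frac1m\sum_x\varphi_\tau(x)\,t^\tau(\sigma,x)=\mathbf 1\{\sigma=\tau\}\qquad(\sigma\in\mathcal T_g).
\end{equation}
Up to renaming the groups, the number of possible $\tau$ is bounded in terms of $k$, and we make one choice for each. Thus all entries of all $L_b^\tau$, together with $0$ and $1$, lie in a finite set $\mathcal V$ depending only on $k$. For the same reason, $\|\varphi_\tau\|_\infty=O_k(1)$.

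\paragraph{Assembling the patterns.} Order $\mathcal T$ arbitrarily, and let $Z=|\mathcal T|=O_k(G^{k+1})$ and $\Omega=\mathcal T\times[m]$. We call the first coordinate of a type its \emph{zone}. Define
\[
A_b\big((\tau,x),(\tau',y)\big)=\begin{cases}1&\text{if }\tau>\tau',\\ L_b^\tau(x,y)&\text{if }\tau=\tau',\\ 0&\text{if }\tau<\tau'.\end{cases}
\]
The row order sorts by increasing zone and then by $x$. The column order sorts by decreasing zone and then by $y$. Each $A_b$ is non-decreasing for these orders and has values in $\mathcal V$.

\paragraph{The dual functions.} To compute $t(\sigma,(\tau,x))$, condition on the zones of all vertices of $\sigma$. Let $S$ be the connected component of the root among the vertices in zone $\tau$. The edges leaving $S$ have weights that depend only on zones, so the conditional expectation factorizes. It follows that
\[
t(\sigma,(\tau,x))=\sum_S c_S\,t^\tau(S,x),
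\]
where $S$ ranges over the subtrees of $\sigma$ that contain the root. The coefficients $c_S$ do not depend on $x$, and $c_\sigma=Z^{-e(\sigma)}$.

Let $\psi_\tau(\tau',x)=Z^{e(\tau)+1}\varphi_\tau(x)\mathbf 1\{\tau'=\tau\}$. For $\sigma,\tau\in\mathcal T_g$, put $P_{\tau\sigma}=|\Omega|^{-1}\sum_\omega\psi_\tau(\omega)t(\sigma,\omega)$. By~\eqref{eq:local}, we have $P_{\tau\sigma}=\mathbf 1\{\sigma=\tau\}$ whenever $e(\sigma)\le e(\tau)$. Hence $(\mathrm{Id}-P)^{k+1}=0$ and $P^{-1}=\sum_{a=0}^k(\mathrm{Id}-P)^a$. The dimension and the entries of $P$ are bounded by $G^{O_k(1)}$, so the same is true of the entries of $P^{-1}$. The functions $\phi_\tau=\sum_{\tau'\in\mathcal T_g}(P^{-1})_{\tau\tau'}\psi_{\tau'}$ have the required properties. \qed

\section{Proof of the lower bound (Theorem~\ref{thm:lower})}

We work under the prior~\eqref{eq:prior}. Fix an entry $(i_0,j_0)$ in a block $b_0$, and let
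\[
\chi=z_{b_0}\mathbf 1\{\omega_{i_0}=\omega_{j_0}=\star\},\qquad\text{so that}\quad\E\chi=\E\chi^2=s\rho^2 .
\]
For a multiset $\alpha$ of entries, let $\kappa_\alpha$ be the joint cumulant of $\chi$ and the variables $(M_{ij})_{(i,j)\in\alpha}$. In particular, $\kappa_\emptyset=s\rho^2$. Cumulants of order at least two are invariant under shifts. We may therefore replace $M$ by $U$ in this definition, and ignore the constant leftover entries.

\subsection{Reduction to cumulants}

The next lemma is a Poisson version of the bound in~\cite{SW}. We allow sampling effort up to two in order to cover tournaments.

\begin{lemma}\label{lem:sw}
If the sampling effort is at most two, every polynomial $f$ of degree at most $D$ in the counts satisfies
\[
\E(f-\chi)^2\ge\E\chi^2-\sum_{|\alpha|\le D}12^{|\alpha|}\kappa_\alpha^2 .
\]
\end{lemma}

\begin{proof}
The function $g(M)=\E[f\mid M]$ is a polynomial of degree at most $D$. The likelihood ratios $L_u=d\mathbb P_{M+u}/d\mathbb P_M$ satisfy
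\[
\E_M[L_uL_{u'}]=\exp\Big(\sum_{i,j}\mathcal I_{ij}u_{ij}u'_{ij}\Big),\qquad \mathcal I_{ij}=\frac{\lambda}{M_{ij}(1-M_{ij})}\le12 .
\]
Their derivatives $\partial^\alpha L_u|_{u=0}$ are thus orthogonal, with squared norms at most $\alpha!\,12^{|\alpha|}$. Their inner products with $f$ are $\partial^\alpha g(M)$. The inequalities of Bessel and Jensen give
\[
\E f^2\ge\sum_\alpha\frac{(\E\,\partial^\alpha g(M))^2}{\alpha!\,12^{|\alpha|}} .
\]
By definition of cumulants, $\E[\chi e^{\langle u,M\rangle}]=\E[e^{\langle u,M\rangle}]\sum_\alpha\kappa_\alpha u^\alpha/\alpha!$ near $u=0$. Comparing coefficients shows that
\[
\E[\chi f]=\E[\chi g(M)]=\sum_{|\alpha|\le D}\frac{\kappa_\alpha}{\alpha!}\,\E\,\partial^\alpha g(M).
\]
By Cauchy--Schwarz, $\E[\chi f]^2\le\E f^2\cdot\sum_{|\alpha|\le D}12^{|\alpha|}\kappa_\alpha^2$. Expanding $\E(f-\chi)^2$ concludes the proof.
\end{proof}

\subsection{Conditional moments}

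We view multisets of entries as bipartite multigraphs on the rows and columns. Let $\bar H$ be the set of blocks used by a multigraph $H$. For a multilinear polynomial $p(z)=\sum_Sp_Sz^S$, define $\|p\|_G=\sum_S|p_S|G^{|S|}$. This norm is submultiplicative under the rule $z_b^2=z_b$.

\begin{lemma}\label{lem:moments}
Let $H$ be a connected multigraph with $v$ vertices and $e\ge1$ edges, counted with multiplicity. Then
\[
\E\Big[\prod_{(i,j)\in H}U_{ij}\ \Big|\ z\Big]=a_H+b_Hz^{\bar H}+p_H(z),
\]
where the constants $a_H,b_H$ and the polynomial $p_H$ satisfy
\[
G^e|a_H|\le w^{-(v-1)/2}\xi^e,\qquad|b_H|\le w^{-v/2}\xi^e,\qquad G^e\|p_H\|_G\le w^{-v/2}\xi^e .
\]
\end{lemma}

\begin{proof}
Since $H$ is connected, the product vanishes unless all or none of its vertices are starred. The conditional moment is therefore
\begin{equation}\label{eq:expand}
h^e\rho^vz^{\bar H}+(-\theta)^e\sum_{S\subseteq V(H)}\E_{\mathrm{unif}}\Big[\prod_{u\in S}\nu_{g(u)}(\omega_u)\prod_{(i,j)\in H}A_{b(i,j)}(\omega_i,\omega_j)\Big],
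\end{equation}
where $g(u)$ is the group of $u$, and $\E_{\mathrm{unif}}$ averages over independent uniform types in $\Omega$. By~\eqref{eq:nu} and Lemma~\ref{lem:mask}, the expectation indexed by $S$ is a polynomial in $z$ of norm at most $\delta^{|S|}$. We will use $\theta\le w^{-1/2}\xi/\Lambda$, $v\le e+1$ and $2^v\le4^e$.

Let $a_H$ be the term $S=\emptyset$. Then $|a_H|\le\theta^e$, which gives the first bound. For the others, we distinguish three cases.

\emph{Case 1: $H$ is a tree and $e\le k$.} For $S=\{u\}$, root $H$ at $u$. By~\eqref{eq:nu} and Lemma~\ref{lem:mask}, the expectation equals $-\rho(-\Lambda)^ez^{\bar H}/(e+1)$. The $e+1$ singleton terms thus contribute $-\rho(\theta\Lambda)^ez^{\bar H}=-h^e\rho^vz^{\bar H}$. This cancels the first term of~\eqref{eq:expand}. Set $b_H=0$, and let $p_H$ collect the terms with $|S|\ge2$. By~\eqref{eq:small},
\[
G^e\|p_H\|_G\le w^{-v/2}\xi^e\,(4G/\Lambda)^e\sqrt w\,\delta^2\le w^{-v/2}\xi^e .
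\]

In the remaining cases, set $b_H=h^e\rho^v=w^{-v/2}\xi^{2v}h^{e-v}$, and let $p_H$ collect all the terms with $S\ne\emptyset$.

\emph{Case 2: $H$ is a tree and $e>k$.} Here $\xi^e\le G^{-2}\le h$, which gives the bound on $b_H$. Moreover,
\[
G^e\|p_H\|_G\le w^{-v/2}\xi^e\,(4G/\Lambda)^e\sqrt w\,\delta\le w^{-v/2}\xi^e\,\frac{20G^{C_1+1}(4G)^e}{\Lambda^{e-k}} .
\]
Since $e-k\ge e/(k+1)$, we have $\Lambda^{e-k}\ge G^{(C_1+4)e}$. The last fraction is thus at most one.

\emph{Case 3: $e\ge v$.} The bound on $b_H$ follows from $h\le\xi\le1$. Finally, $G^e\|p_H\|_G\le(4G\theta)^e\le w^{-v/2}\xi^e$.
\end{proof}

\subsection{Bounding the cumulants}

\begin{lemma}\label{lem:cum}
Let $|\alpha|=e\ge1$. Suppose that $\alpha$ and $(i_0,j_0)$ together involve $v$ vertices and $g$ groups. Then
\[
|\kappa_\alpha|\le s\rho^2\,w^{-(v-2)/2}\,G^{-(g-2)/2}\,(3\xi)^e\,(e+1)^{8e}.
\]
\end{lemma}

\begin{proof}
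Add to $\alpha$ a distinguished root edge $(i_0,j_0)$ that carries the variable $\chi$. The other edges carry the variables $U_{ij}$.

\emph{Step 1: expansion.} The law of total cumulance~\cite{Brill} states that
\[
\kappa_\alpha=\sum_{\mathcal P}\cum\big(\cum(B\mid z):\ B\in\mathcal P\big),
\]
where $\mathcal P$ ranges over the partitions of the $e+1$ edges, and $\cum(B\mid z)$ is the conditional joint cumulant of the variables carried by $B$. The types are independent given $z$, so only partitions into connected parts contribute.

Next, expand each inner cumulant with the formula
\begin{equation}\label{eq:mobius}
\cum(V_1,\dots,V_r)=\sum_{\mathcal R}(-1)^{|\mathcal R|-1}(|\mathcal R|-1)!\prod_{A\in\mathcal R}\E\prod_{a\in A}V_a ,
\end{equation}
where $\mathcal R$ ranges over the partitions of $[r]$. The absolute values of its coefficients sum to at most $r^r$. Factor every conditional moment over its connected components, which we call \emph{pieces}. A piece $H$ has $v_H$ vertices and $e_H$ non-root edges.

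The piece containing the root edge contributes only if all its vertices are starred. Its conditional moment is $h^{e_H}\rho^{v_H}z^{\bar H}$. Since $e_H\ge v_H-2$ and $h\le\xi$,
\begin{equation}\label{eq:root}
h^{e_H}\rho^{v_H}\le\rho^2\,w^{-(v_H-2)/2}\xi^{e_H}.
\end{equation}
Expand the moment of every other piece into monomials using Lemma~\ref{lem:moments}. A \emph{term} of the resulting sum selects one monomial, proportional to some $z^{S_H}$, for each piece. We call the root piece and the pieces that select $b_Hz^{\bar H}$ \emph{regular}. The pieces that select $a_H$ or a monomial of $p_H$ are \emph{irregular}.

Apart from the combinatorial coefficients, a term is the product of the selected coefficients times an outer cumulant of monomials in $z$. By~\eqref{eq:mobius}, this outer cumulant is at most $(e+1)^{e+1}s^{|\bigcup_HS_H|}$ in absolute value. We now fix a nonzero term.

\emph{Step 2: powers of $w$.} In a connected part $B$ with $v_B$ vertices, the pieces satisfy $\sum_H(v_H-1)\ge v_B-1$. If $B$ does not contain the root edge, some piece of $B$ does not select $a_H$, since otherwise the outer cumulant has a constant argument and vanishes. The powers of $w$ in Lemma~\ref{lem:moments} therefore multiply to at most $w^{-v_B/2}$ on such a part. By~\eqref{eq:root}, they multiply to at most $w^{-(v_B-2)/2}$ on the part with the root edge. As $\sum_Bv_B\ge v$, the total factor is at most $w^{-(v-2)/2}$.

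\emph{Step 3: powers of $G$.} Let $\Gamma_H$ be the set of groups touched by the blocks of $\bar H\cup S_H$. The intersection graph of the sets $\Gamma_H$ is connected. Otherwise the arguments of the outer cumulant would split into two families that depend on disjoint sets of switches, and it would vanish.

Let $\Sigma$ be the union of the $\bar H$ over the regular pieces, viewed as a graph on the groups. If all pieces are regular, then $\Sigma$ is connected and $g\le|\Sigma|+1$. If not, each component of $\Sigma$ meets $\Gamma_H$ for some irregular piece $H$. In both cases,
\[
g\le|\Sigma|+1+\sum_{H\text{ irregular}}|\Gamma_H|\le|\Sigma|+1+2\sum_{H\text{ irregular}}(e_H+|S_H|).
\]
Since $s^{-2}=G$, it follows that
\[
s^{|\bigcup_HS_H|}\le s^{|\Sigma|}\le s\,G^{-(g-2)/2}\prod_{H\text{ irregular}}G^{e_H+|S_H|}.
\]

\emph{Step 4: summation.} The factors $G^{e_H+|S_H|}$ are exactly the weights allowed for in Lemma~\ref{lem:moments}. Once the powers of $w$ from Step 2 are taken out, the weighted coefficients of a non-root piece sum to at most $3\xi^{e_H}$. There are at most $e$ such pieces. The choice of $\mathcal P$, the inner expansions~\eqref{eq:mobius} and the outer cumulant each contribute a factor of at most $(e+1)^{e+1}$. Together with~\eqref{eq:root}, this proves the lemma.
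\end{proof}

\subsection{Conclusion}

We count the multisets $\alpha$ with given parameters $(e,v,g)$, where $e\ge1$ and $g\le v\le2e+2$. Choosing the new groups, then the new vertices, and then the edges gives at most
\[
(2G)^{g-2}(gw)^{v-2}v^{2e}\le G^{g-2}w^{v-2}(2e+2)^{6e}
\]
possibilities. There are at most $(2e+2)^{2e}$ pairs $(v,g)$. Lemma~\ref{lem:cum} therefore yields
\[
\sum_{|\alpha|\le D}12^{|\alpha|}\kappa_\alpha^2\le s^2\rho^4\sum_{e=0}^D\big(108\,\xi^2(2D+2)^{24}\big)^e\le2s^2\rho^4 .
\]
The last inequality holds for $K\ge C_\varepsilon$, because $\xi^2=G^{-\varepsilon/4}$, $D\le K^{\varepsilon/200}$, and $K/G$ is bounded in terms of $\varepsilon$. By~\eqref{eq:small}, we have $s\rho^2\le1/4$. Lemma~\ref{lem:sw} then gives $\E(f-\chi)^2\ge s\rho^2/2$ for every $f$ of degree at most $D$.

Apply this to $f=\big(\hat M_{i_0j_0}-\frac34+2h(I+J)\big)/h$, where $b_0=(I,J)$. Since $|U_{i_0j_0}-h\chi|\le\theta=h\rho/\Lambda$, we obtain
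\[
\E(\hat M_{i_0j_0}-M_{i_0j_0})^2\ge h^2\rho^2\big(\sqrt{s/2}-1/\Lambda\big)^2\ge h^2\rho^2s/4 .
\]
Summing over the $(Gw)^2$ entries that lie in blocks gives
\[
\E\|\hat M-M\|_F^2\ge\tfrac14G^{3/2}w\,\xi^4\ge\tfrac18G^{1/2-\varepsilon/2}\,n\ge K^{1/2-\varepsilon}n
\]
for $C_\varepsilon$ large enough. The prior is supported on $\Cb^K$, which proves the first assertion.

For tournaments, take $w=\lfloor n/(2G)\rfloor$ and regard the $Gw$ rows and the $Gw$ columns as distinct players. Row $i$ beats column $j$ with probability $M_{ij}\ge1/2$, and all other games are fair. Rank the rows first, in their order, then any leftover players, and then the columns in reverse order. The resulting matrix is SST and has at most $K$ values. Each $M_{ij}$ is now observed through two ordered pairs, so the likelihood ratio identity in Lemma~\ref{lem:sw} holds with sampling effort two. The rest of the proof is unchanged, except that $1/8$ becomes $1/16$ in the last display. \qed

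\end{document}
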